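# How Much Memory Does a Quantilizer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a proxy reward overestimates performance, quantilization has the best worst-case guarantee of any strategy. In a multi-step task, however, that strategy must be carried out by a policy with limited memory. This paper shows that the limit can destroy the guarantee, whatever training method is used. The task has $n$ binary actions, a coin-flipping demonstrator, an additive proxy reward, and an agent that observes only the time. The implicit reward is any non-positive function of the whole episode whose expected loss under the demonstrations is at most a fixed constant.

The best quantilizer beats the imitator's guarantee by $(1+o(1))\sqrt{n\ln n}$. Any fixed fraction of this advantage takes $\Theta(\log n)$ bits of memory, and a $1-o(1)$ fraction takes $(\frac12+o(1))\log_2 n$ bits. A fixed number of deterministically updated bits secures only a polylogarithmic advantage. A single randomly updated bit secures $n^{1/4}$, which is optimal for one bit up to logarithmic factors.

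## 1 Introduction

A quantilizer samples from the demonstrations that score best on a proxy reward (Taylor, 2016). It makes no outcome more than $1/q$ times as likely as the demonstrator does, and this limits the harm from anything that the proxy omits.

Carey (2019) places quantilization in the framework of robust reward problems, where it has the best guarantee whenever the implicit reward is only known to be bounded above. He applies the framework to multi-step tasks by treating a whole episode as one decision. His agents are feed-forward networks, and he notes that they only approximate the quantilizer, so its guarantee need not apply to them.

One might hope to close this gap with more data or a better training objective. But the factor $1/q$ is a budget for the whole episode, and spending it well takes memory. Suppose that the demonstrator flips $n$ fair coins and the proxy counts heads. For fixed $q$:

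- An agent that keeps score can stop favouring heads once it is far enough ahead. It gains order $\sqrt n$ heads.
- An agent with no memory pays for all of its biases at once on its most likely sequence. It gains $O(1)$ heads.

The purpose of this paper is to describe what lies between these cases. The main result is that matching the quantilizer takes asymptotically as many bits as keeping score. The proof must handle randomized memory, which turns out to be much more powerful than deterministic memory.

Section 2 states the guarantees and the impossibility results. Section 3 describes two controllers with little memory. Section 4 discusses earlier work, and Section 5 concludes. All proofs are in Appendix A.

## 2 Finite-Memory Quantilization and its Theoretical Analysis

### 2.1 Setting and Goal

All results concern the following robust reward problem.

**Definition 1** (Coin task). *The coin task of horizon $n$ is the tuple $\langle\mathcal A,U,\mathcal I,D\rangle$, where:*

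> $\mathcal A=\{-1,1\}^n$ *is the set of action sequences;*
>
> $U(x)=x_1+\dots+x_n$ *is the explicit reward;*
>
> $\mathcal I=(-\infty,0]^{\mathcal A}$ *is the space of implicit rewards;*
>
> $D$, *the demonstration distribution, is uniform on* $\mathcal A$.

An implicit reward $I$ is *$k$-adequately demonstrated* if $\mathbb E_D[I]\ge-k$. Throughout, $k>0$ is fixed as $n\to\infty$. Imitation guarantees performance $-k$, and other strategies are measured against this baseline.

**Definition 2** (Advantage). *The advantage of a strategy $S\in\Delta\mathcal A$ is*

$$\operatorname{Adv}(S)=k+\min_{I\in\mathcal I:\ \mathbb E_D[I]\ge-k}\mathbb E_S[U+I].$$

Allowing implicit rewards in $(-\infty,c]$, as Carey does, just replaces $k$ by $k+c$.

**Definition 3** ($W$-state controller). *A $W$-state controller has memory states $Z_0,\dots,Z_n$, each taking at most $W$ values. At step $t$ it draws the pair $(X_t,Z_t)$ from a kernel $P_t(\cdot,\cdot\mid Z_{t-1})$. Its strategy is the law of $(X_1,\dots,X_n)$. It has deterministic memory if $Z_0$ is fixed and $Z_t$ is a function of $(t,Z_{t-1},X_t)$.*

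The clock, computation and fresh randomness are free. Any random choice that persists between steps is part of the memory, including a choice of which policy to follow. A stochastic policy that sees the time and its last $j$ actions has deterministic memory, with $W=2^j$.

### 2.2 Memory and performance guarantees

Write $R(S)=\max_x S(x)/D(x)$ for the *ratio* of $S$. A $q$-quantilizer has ratio at most $1/q$. The following standard facts reduce the problem to a trade-off between ratio and explicit reward.

**Lemma 4** (Ratio property). *Every strategy satisfies*

$$\operatorname{Adv}(S)=\mathbb E_S[U]-k(R(S)-1),\qquad \mathbb E_S[U]\le\sqrt{2n\,\mathrm{KL}(S\|D)}\le\sqrt{2n\ln R(S)}.$$

*If $\operatorname{Adv}(S)\ge0$, then $\ln R(S)\le\frac12\ln n+O(\ln\ln n)$.*

Let $A^*$ be the largest advantage of any strategy. By the optimality theorem of Taylor and Carey, a quantilizer attains it.

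**Theorem 5** (Score-keeper guarantee). *In the coin task, $A^*=(1+o(1))\sqrt{n\ln n}$. A controller with deterministic memory and $O(\sqrt{n\ln n})$ states has advantage $(1-o(1))A^*$.*

**Theorem 6** (Score-keeper optimality).

- *(a) For each $\rho\in(0,1)$ there are $c(\rho),\beta(\rho)>0$, with $\beta(\rho)\to\frac12$ as $\rho\to1$, such that the following holds for all $n$ and $K\ge1$. Any $W$-state controller with $R(S)\le e^K$ and $\mathbb E_S[U]\ge\rho\sqrt{2nK}$ has*
$$W\ge c(\rho)\,(n/K)^{\beta(\rho)}.$$
- *(b) Advantage $\Omega(A^*)$ requires $W\ge n^{\Omega(1)}$. Advantage $(1-o(1))A^*$ requires $W\ge n^{1/2-o(1)}$.*

Together, these theorems show that the memory needed to match the quantilizer asymptotically is $(\frac12+o(1))\log_2n$ bits. The next results concern controllers with far less.

**Theorem 7** (One-bit guarantee). *For $1\le K\le n/16$, there is a two-state controller, with the same kernel at every step, such that*

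$$R(S)\le e^K\qquad\text{and}\qquad\mathbb E_S[U]\ge\tfrac18K^{3/4}n^{1/4}.$$

*In particular, two states suffice for advantage $\Omega(n^{1/4}\ln^{3/4}n)$.*

**Theorem 8** (Fixed-memory bound). *For each $W$ there is a constant $C_W$ such that every $W$-state controller with $R(S)\le e^K$ has*

$$\mathbb E_S[U]\le C_W\,(1+K+\ln n)^{(W+1)/2}\;n^{\frac12-\frac1{2W}}.$$

*Its advantage is therefore $O(n^{1/2-1/(2W)}\ln^{(W+1)/2}n)$. For $W=1$, its advantage is $O(1)$.*

So the exponent $1/4$ is exact for one bit, and every fixed memory size loses a power of $n$. Randomizing the memory is essential in Theorem 7:

**Theorem 9** (Deterministic-memory bound). *For fixed $W$, every $W$-state controller with deterministic memory has advantage $O(\ln^{2W+2}n)$.*

Finally, $O(\log\log n)$ randomized bits do polynomially better than one.

**Theorem 10** (Small-memory guarantee). *For each fixed $\gamma<3/8$ and all large $n$, some controller with $O(\ln^2n)$ states has ratio at most $e$ and advantage at least $n^\gamma$.*

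## 3 Constructions

### 3.1 One bit

The controller of Theorem 7 stores $z\in\{-1,1\}$, initially $+1$. Let $\varepsilon=\frac14\sqrt{K/n}$ and $\alpha_\pm=1-\varepsilon\pm\varepsilon^{3/2}$. Each step follows Table 1.

| Probability | Action | New memory |
|---|---|---|
| $\varepsilon$ | $z$ | $-z$ |
| $\alpha_+/2$ | $+1$ | $z$ |
| $\alpha_-/2$ | $-1$ | $z$ |

Table 1: The one-bit controller.

The reward comes from a bias of $\varepsilon^{3/2}$ per step. Used alone, that bias would give a ratio exponential in $n\varepsilon^{3/2}$. The controller also inserts an alternating sequence $+1,-1,+1,\dots$ at random times. These insertions cost no reward, but they make unbalanced episodes less likely, and they do so by enough to offset the bias. An observer cannot tell which actions were inserted, so the memory is not a function of the past actions.

### 3.2 Nested counters

The controller of Theorem 10 is built from a small randomized machine that reads a block of bits. The machine's mean output $g(x)$ has variance at most a small number $v$, but a large covariance with the block sum.

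The controller samples each block with density proportional to $1-(g(x)-\sqrt v)^2/4$. This density is never much larger than its mean, so one block adds at most $v$ to $\ln R$. Its slope in $g$ is of the much larger order $\sqrt v$, and the slope produces the reward.

### 3.3 Discussion

The impossibility results rely on the implicit reward being an arbitrary function of the episode, unbounded below. This is also the assumption under which quantilization is optimal. If the ratio constraint is relaxed to a bound on $\mathrm{KL}(S\|D)$, independent biased coins are optimal and no memory is needed. The results also rely on the agent not being shown its running score.

Thus no general extension of Carey's guarantee to policies with $o(\log n)$ bits of memory is possible. The theorems make no claim about the three environments in his experiments.

## 4 Related work

Quantilization is due to Taylor (2016), and the robust reward problem to Carey (2019). Everitt et al. (2017) study a multi-step version with corrupted rewards. Kosoy (2018) shows that Markov policies suffice when the unknown penalty is a sum of per-state terms. Recent bounds on memory for control and imitation concern information that a policy must retain under partial observability (Kutay et al., 2026; Li et al., 2026). In the coin task, neither imitation nor optimization needs any memory. Only their robust combination does.

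The closest mathematical work is on the *coin problem*, in which a small-memory machine reads coin flips and tests their bias. With fixed width, it can detect only inverse-polylogarithmic bias (Brody & Verbin, 2010; Steinberger, 2013). Theorem 9 is a consequence of the related Fourier bound of Chattopadhyay et al. (2018). Braverman et al. (2020) prove that reducing the conditional variance of the sum by a constant factor takes $\Omega(\log n)$ bits, and Braverman et al. (2024) extend their bound for majority to several passes. Braverman et al. (2021) locate the transition from logarithmic to polynomial width at bias $n^{-1/3}$.

Those machines read a sequence, whereas a controller generates it. Conditioning a reader on an outcome of probability $q$ gives a controller of ratio at most $1/q$, but the converse fails. For constant $q$ and fixed width, a conditioned reader gains only a polylogarithmic reward, while Theorem 7 gains order $n^{1/4}$. The exponent $3/8$ in Theorem 10 likewise exceeds the readers' threshold of $1/3$. Theorem 6 is therefore a lower bound in a stronger model.

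Several ideas in the proofs are borrowed. Measuring progress by variance and adding up information across scales follows Braverman et al. (2020). The decomposition in Lemma 13 is the one behind maximal coupling (Griffeath, 1975). The nested machine follows the stack-free recursion of Braverman et al. (2021), which builds on Valiant (1984). Products of shear matrices like those in the proof of Theorem 7 are a standard example for the joint spectral radius (Blondel et al., 2003).

## 5 Conclusion

In the coin task, attaining the quantilizer's guarantee takes asymptotically as many bits as keeping score. With less memory, it matters greatly whether the memory is randomized.

Three quantities remain undetermined: the best exponent for each fixed $W\ge3$, the best exponent with polylogarithmically many states, and the best $\beta(\rho)$ for fixed $\rho<1$.

## A Proofs

Write $U_t=X_1+\dots+X_t$, and let $H$ denote Shannon entropy in nats. Several proofs use the Gibbs variational inequality:

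$$\mathrm{KL}(S\|D)\ge\mathbb E_S[\phi]-\ln\mathbb E_D[e^\phi]\qquad\text{for every }\phi:\mathcal A\to\mathbb R.\tag{1}$$

**Lemma 11** (Closure). *Each of the following operations turns a $W$-state controller into a $W$-state controller:*

- *(a) restricting it to an interval of steps, or reversing time;*
- *(b) reweighting its joint law by a product $\prod_t w_t(Z_{t-1},X_t,Z_t)$ of non-negative weights with positive expectation, and normalizing.*

*The operations in (a) do not increase the ratio. Conditioning on an event of probability $p$ multiplies the ratio by at most $1/p$.*

*Proof.* Part (a) follows from the Markov property, which is symmetric in time. For (b), let $h_t(z)$ be the expected product of the weights after step $t$, given $Z_t=z$. Reweight the initial law by $h_0$, and use the kernels $P_t(x,z'\mid z)\,w_t(z,x,z')\,h_t(z')/h_{t-1}(z)$. The claims about ratios hold because marginals of $D$ are uniform, and conditioning multiplies each probability by at most $1/p$. □

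### A.1 Keeping score

*Proof of Lemma 4.* Since $I\le0$, we have $\mathbb E_S[I]\ge R(S)\,\mathbb E_D[I]\ge-kR(S)$. Equality holds when $I$ equals $-k/D(x)$ at a maximizer $x$ of $S/D$ and vanishes elsewhere.

For the second claim, apply (1) to $\phi=\theta U$, use $\mathbb E_D[e^{\theta U}]\le e^{n\theta^2/2}$, and optimize over $\theta$.

If the advantage is non-negative, then $k(R-1)\le n$, so $\ln R=O(\ln n)$. Substituting this into $k(R-1)\le\sqrt{2n\ln R}$ gives the last claim. □

*Proof of Theorem 5.* Lemma 4 gives $A^*\le(1+o(1))\sqrt{n\ln n}$. Fix $\delta\in(0,1)$, and condition $D$ on the event

$$U\ge\sqrt{(1-\delta)n\ln n}\qquad\text{and}\qquad\max_t|U_t|\le2\sqrt{n\ln n}.$$

By Stirling's formula, the first condition has probability $n^{-(1-\delta)/2+o(1)}$. By Hoeffding's maximal inequality, the second fails with probability at most $2n^{-2}$. The conditioned strategy therefore has ratio $o(\sqrt n)$, and advantage at least $\sqrt{(1-\delta)n\ln n}-o(\sqrt n)$.

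By Lemma 11, it is a controller with memory $Z_t=U_t$, which takes $O(\sqrt{n\ln n})$ values. Let $\delta$ tend to zero slowly. □

The proof of Theorem 6 has two parts. Reducing the variance of $U$ takes memory, and a controller that raises the mean of $U$ at a small ratio can be tilted into one that reduces the variance.

**Lemma 12** (Variance reduction takes memory). *For each $\sigma\in(0,1)$ there are $c,\beta>0$, with $\beta\to\frac12$ as $\sigma\to0$, such that every $W$-state controller $Q$ with $\operatorname{Var}_Q(U)\le\sigma^2n$ satisfies*

$$W\ge c\left(\frac n{1+J}\right)^{\beta},\qquad J=\mathrm{KL}(Q\|D).$$

*Proof.* Let $b_t=\mathbb E[U-U_t\mid Z_t]$. This takes at most $W$ values, and $U_t+b_t$ is a martingale that ends at $U$. The plan is to show that each digit of $b_t$ carries entropy.

Fix integers $L,M\ge2$ with $\tau:=\sigma+2/M<1$. Let $\omega$ be independent and uniform on $[0,L^n)$, and define

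$$Y_t^j=\left\lfloor\frac{b_t+\omega}{L^j}\right\rfloor,\qquad h_j=\frac1n\sum_{t=1}^nH(Y_t^j\mid Y_t^{j+1},\omega).$$

Since $Y_t^{j+1}$ is a function of $Y_t^j$, the entropies telescope:

$$\sum_{j=0}^{n-1}h_j\le\ln W.\tag{2}$$

Fix $j$, and put $r=L^j$, $m=(Mr)^2$ and $N=\lfloor n/m\rfloor-1$, so that $n\le(N+2)m$. Suppose that $N\ge2J$, and that $N$ is large enough for $\sigma\sqrt{1+2/N}\le\sigma+1/M$.

For an offset $u\in\{0,\dots,m-1\}$, let $t_i=u+im$ for $0\le i\le N$. Write

$$V_i=U_{t_i}-U_{t_{i-1}},\qquad\Delta_i=b_{t_i}-b_{t_{i-1}},\qquad\mathbf Y=(Y^j_{t_0},\dots,Y^j_{t_N}).$$

Martingale increments are orthogonal, so

$$\sum_{i=1}^N\mathbb E(V_i+\Delta_i)^2\le\sigma^2n\le(\sigma+1/M)^2Nm.\tag{3}$$

*Step 1: a lower bound on $H(\mathbf Y\mid\omega)$.* The number $y_i=-r(Y^j_{t_i}-Y^j_{t_{i-1}})$ is within $r=\sqrt m/M$ of $-\Delta_i$. By (3) and the triangle inequality in $L^2$,

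$$\sum_i\mathbb E(V_i-y_i)^2\le\tau^2Nm.$$

Let $s=\tau^{-2}-1$, and let $\xi$ be a standard Gaussian. The Fourier representation of the Gaussian gives, for every real $y$,

$$\mathbb E_D\big[e^{-s(V_i-y)^2/(2m)}\big]\le\mathbb E\big|\cos(\xi\sqrt{s/m})\big|^m.$$

By dominated convergence, the right side tends to $(1+s)^{-1/2}=\tau$ as $m\to\infty$.

The average divergence from $D$ of the law of $X$ given $(\mathbf Y,\omega)$ is $J$ plus the mutual information between $X$ and $(\mathbf Y,\omega)$. This is at most $J+H(\mathbf Y\mid\omega)$. Apply (1) to each conditional law, with $\phi=-\frac s{2m}\sum_i(V_i-y_i)^2$. The blocks are independent under $D$, so averaging gives

$$J+H(\mathbf Y\mid\omega)\ge N(\Phi-\epsilon_m),\qquad\Phi:=\ln\frac1\tau-\frac{1-\tau^2}2>0.\tag{4}$$

Here $\epsilon_m$ depends only on $m$ and $\tau$, and tends to zero as $m\to\infty$.

*Step 2: an upper bound on $H(\mathbf Y\mid\omega)$.* We have $\mathbb E_D[e^{V_i^2/(4m)}]\le\mathbb E[e^{\xi^2/4}]=\sqrt2$. So (1) gives

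$$\sum_i\mathbb EV_i^2\le4m(J+N\ln\sqrt2)\le4Nm.$$

Together with (3), this yields $\frac1N\sum_i\mathbb E|\Delta_i|\le3\sqrt m=3Mr$. Averaging over $\omega$ gives $\mathbb E|Y^{j+1}_{t_i}-Y^{j+1}_{t_{i-1}}|=\mathbb E|\Delta_i|/(Lr)$, whose average over $i$ is at most $3M/L$.

A non-negative integer variable of mean at most $a$ has entropy at most $\chi(a)=(1+a)\ln(1+a)-a\ln a$. Listing the integers as $0,1,-1,2,\dots$ shows that an integer variable of mean absolute value $a$ has entropy at most $\chi(2a)$. The function $\chi$ is concave and increasing, and tends to zero at zero.

The vector $\mathbf Y$ is determined by its first entry, the increments of $Y^{j+1}$, and the last digits of its remaining entries. Hence

$$H(\mathbf Y\mid\omega)\le\ln W+N\chi(6M/L)+\sum_{i=1}^NH(Y^j_{t_i}\mid Y^{j+1}_{t_i},\omega).\tag{5}$$

*Step 3: summing over scales.* Combine (4) and (5), and sum over the $m$ offsets. Each time occurs at most once, so

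$$\frac{N+2}N\,h_j\ge\Psi-\epsilon_m-\frac{J+\ln W}N,\qquad\Psi:=\Phi-\chi(6M/L).$$

Suppose that $0<\Psi'<\Psi$. There is then a constant $C=C(\sigma,L,M,\Psi')$ such that $h_j\ge\Psi'$ whenever

$$C\le L^{2j}\le\frac n{C(1+J+\ln W)}.$$

Counting these values of $j$ in (2) gives

$$\ln W\ge\frac{\Psi'}{2\ln L}\,\ln\frac n{1+J+\ln W}-O(1).$$

Since $1+J+\ln W\le(1+J)(1+\ln W)$, the lemma holds for every $\beta<\Psi/(2\ln L)$.

For any $\sigma<1$, choosing first $M$ and then $L$ large makes $\Psi>0$. For small $\sigma$, choose $L=M=\lceil1/\sigma\rceil$. Then $\Psi=\ln(1/\sigma)-O(1)$, so $\Psi/(2\ln L)\to\frac12$. □

*Proof of Theorem 6.* (a) Let

$$\psi(\theta)=\ln\mathbb E_S[e^{\theta U}]-n\theta^2/2,\qquad g=\rho\sqrt{2nK},\qquad\theta_1=2K/g.$$

Then $\psi(0)=0$, $\psi'(0)\ge g$, and $\psi\le K$ everywhere. By Taylor's theorem, some $\theta\in[0,\theta_1]$ has

$$\psi''(\theta)\le\frac{2(K-g\theta_1)}{\theta_1^2}=-\rho^2n.$$

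Let $Q\propto Se^{\theta U}$. By Lemma 11, this is a $W$-state controller. Its variance is $\operatorname{Var}_Q(U)=n+\psi''(\theta)\le(1-\rho^2)n$.

Jensen's inequality gives $\mathbb E_S[e^{\theta U}]\ge1$, so $\ln(Q/D)\le K+\theta U$. By Lemma 4, $J=\mathrm{KL}(Q\|D)$ satisfies

$$J\le K+\theta\sqrt{2nJ}\le K+J/2+n\theta^2.$$

Since $n\theta^2\le2K/\rho^2$, this gives $J\le6K/\rho^2$. Apply Lemma 12 with $\sigma^2=1-\rho^2$.

(b) By Lemma 4, a controller with non-negative advantage has ratio at most $e^K$ for some $K=(\frac12+o(1))\ln n$. For this $K$, Theorem 5 gives $A^*=(1+o(1))\sqrt{2nK}$. Since $\mathbb E_S[U]\ge\operatorname{Adv}(S)$, both claims follow from (a). □

### A.2 Fixed memory

*Proof of Theorem 7.* Use the controller of Section 3.1, for which $\varepsilon\le1/16$. The inserted actions alternate, starting with $+1$, so they sum to $0$ or $1$. The other actions contribute $\varepsilon^{3/2}$ per step in expectation. Hence $\mathbb E_S[U]\ge n\varepsilon^{3/2}=\frac18K^{3/4}n^{1/4}$.

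Summing over the paths of the memory gives

$$\frac{S(x)}{D(x)}=\begin{pmatrix}1&0\end{pmatrix}M_{x_1}\cdots M_{x_n}\begin{pmatrix}1\\1\end{pmatrix},\qquad M_+=\begin{pmatrix}\alpha_+&2\varepsilon\\0&\alpha_+\end{pmatrix},\quad M_-=\begin{pmatrix}\alpha_-&0\\2\varepsilon&\alpha_-\end{pmatrix}.$$

Let $r=1-\sqrt\varepsilon\ge3/4$, $B=\operatorname{diag}(1,r)$ and $\tilde M_\pm=B^{-1}M_\pm B$. The off-diagonal entries of $\tilde M_+$ and $\tilde M_-$ are $2\varepsilon r$ and $2\varepsilon/r$.

A triangular $2\times2$ matrix with both diagonal entries $\alpha>0$ and off-diagonal entry $2a>0$ has Euclidean operator norm $a+\sqrt{\alpha^2+a^2}\le\alpha+a+a^2/(2\alpha)$. The choice of $r$ gives

$$\alpha_++\varepsilon r=1,\qquad\alpha_-+\varepsilon/r=1+\varepsilon^2/r.$$

In both cases $a\le4\varepsilon/3$ and $\alpha\ge8/9$, so $a^2/(2\alpha)\le\varepsilon^2$. Thus $\|\tilde M_\pm\|\le1+3\varepsilon^2$, and

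$$R(S)\le\sqrt{1+r^{-2}}\,(1+3\varepsilon^2)^n\le\tfrac53e^{3K/16}\le e^K.$$

For the advantage, take $K=\frac14\ln n$ and apply Lemma 4. □

Let $G_W(n,K)$ be the supremum of $|\mathbb E_S[U]|$ over $W$-state controllers of horizon $n$ and ratio at most $e^K$. Negating all actions shows that the absolute value makes no difference. Padding with fair coins shows that $G_W$ is non-decreasing in $n$.

The next lemma bounds the influence of one memory value by the reward available with one state fewer.

**Lemma 13** (Removing a state). *Consider a $W$-state controller of horizon $m$ and ratio at most $e^K$, where $W\ge2$. If two values $z,z'$ of $Z_0$ each have probability at least $\delta$, then*

$$\big|\mathbb E[U\mid Z_0=z]-\mathbb E[U\mid Z_0=z']\big|\le2G_{W-1}\big(m,\,K+\ln(m^2/\delta)\big)+2.$$

*The same holds with $Z_m$ in place of $Z_0$.*

*Proof.* Assume $z\ne z'$. Let $p_t$ and $p'_t$ be the laws of $Z_t$ from the two starting states, and put $d_t=(p_t-p_t')_+$ and $d_t'=(p_t'-p_t)_+$. The entries of $p_t-p_t'$ sum to zero, so each of $d_t$ and $d'_t$ is supported on at most $W-1$ states.

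With $\mu_t(y)=\mathbb E[X_{t+1}\mid Z_t=y]$, the difference to be bounded is

$$\sum_{t<m}\langle d_t,\mu_t\rangle-\sum_{t<m}\langle d'_t,\mu_t\rangle.$$

Let $\Pi_t$ be the transition matrix of the memory. Then $d_t\le d_{t-1}\Pi_t$ entrywise. Run the controller from $z$. On arriving at $y$ at a time $1\le t<m$, stop with probability $1-d_t(y)/(d_{t-1}\Pi_t)(y)$, using fresh randomness. Stop at time $m$ in any case.

By induction, the stopping time $T$ satisfies $\Pr(T>t,\,Z_t=y)=d_t(y)$ for all $t<m$. So the first sum equals $\mathbb E[U_T]$.

Given $T=u$, the first $u$ actions come from a controller, by Lemma 11(b). It uses at most $W-1$ states at each time before $u$, and its final state can be discarded. Its ratio is at most $e^K/(\delta\Pr(T=u))$. Therefore

$$|\mathbb E[U_u\mid T=u]|\le G_{W-1}\big(m,K+\ln(m^2/\delta)\big)\qquad\text{if }\Pr(T=u)\ge m^{-2}.$$

The other values of $u$ contribute at most $1$ to $|\mathbb E[U_T]|$. The second sum is bounded in the same way. The claim about $Z_m$ follows by reversing time. □

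*Proof of Theorem 8.* Put $\Lambda=1+K+\ln n$, and use induction on $W$. Constants $C$ depend only on $W$.

For $W=1$, the actions are independent, with means $\mu_t$. Then $R=\prod_t(1+|\mu_t|)\ge2^{\sum_t|\mu_t|}$, so $|\mathbb E_S[U]|\le\log_2R$. This proves the base case. It also bounds the advantage by $\sup_{R\ge1}[\log_2R-k(R-1)]=O(1)$.

Now let $W\ge2$ and

$$m=\big\lceil(\Lambda^{W-2}n)^{(W-1)/W}\big\rceil.$$

It suffices to show that $\mathbb E_S[U]\le C\Lambda^{3/2}\sqrt m$. If $m>n$, this follows from Lemma 4. Otherwise, split the episode into at most $2n/m$ blocks of length at most $m$, with sums $V_i$.

Let $\mathbf Z$ list the memory states at the block boundaries. Given $\mathbf Z$, the blocks are independent, and the law of each depends only on its two end states. Put $a_i=\mathbb E[V_i\mid\mathbf Z]$.

*Step 1: $a_i$ has small variance.* Let $\delta=(Wn)^{-2}$ and $s=2G_{W-1}(m,K+\ln(m^2/\delta^2))+2$. Consider a pair $(z,y)$ of end states of block $i$ that has probability at least $\delta$.

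Compare $z$ with each other initial state, using Lemma 13. The states of probability below $\delta$ contribute at most $2mW\delta\le1$ to the average. So conditioning on $z$ moves the mean of $V_i$ by at most $s+1$.

Given $z$, the ratio is at most $e^K/\delta$, and $y$ has probability at least $\delta$. The same argument at the final state shows that conditioning on $y$ moves the mean by at most a further $s+1$.

All other pairs have total probability at most $n^{-2}$. By the induction hypothesis,

$$\operatorname{Var}(a_i)\le4(s+1)^2+4\le C\Lambda^Wm^{1-1/(W-1)}.\tag{6}$$

*Step 2: the ratio bound limits the means.* Let $B=\sqrt{8m\Lambda}$ and $\bar V_i=V_i\mathbf 1\{|V_i|\le B\}$. Hoeffding's inequality gives $S(|V_i|>B)\le2e^{K-4\Lambda}\le n^{-4}$. Hence $\mathbb E|V_i-\bar V_i|\le n^{-3}$ and $\mathbb E(V_i-\bar V_i)^2\le1$.

Put $c_i=\mathbb E[\bar V_i\mid\mathbf Z]/(2B)\in[-\frac12,\frac12]$. By (6) and the choice of $m$,

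$$\sum_i\operatorname{Var}(c_i)\le C\,\frac nm\cdot\frac{\Lambda^Wm^{1-1/(W-1)}}{m\Lambda}=C\Lambda^{W-1}n\,m^{-W/(W-1)}\le C\Lambda.$$

Let $\eta_i$ be the sign of $\mathbb E[c_i]$. The function $F=\prod_i(1+\eta_i\bar V_i/(2B))$ is non-negative and has $\mathbb E_D[F]=1$. Conditional independence gives

$$e^K\ge\mathbb E_S[F]=\mathbb E\prod_i(1+\eta_ic_i).$$

Take logarithms, and use Jensen's inequality and the bound $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$:

$$K\ge\sum_i\big(|\mathbb Ec_i|-(\mathbb Ec_i)^2-\operatorname{Var}(c_i)\big)\ge\frac12\sum_i|\mathbb Ec_i|-C\Lambda.$$

Therefore $\mathbb E_S[U]\le1+2B\sum_i|\mathbb Ec_i|\le C\Lambda^{3/2}\sqrt m$, which completes the induction. The bound on the advantage follows because non-negative advantage implies $\ln R=O(\ln n)$. □

*Proof of Theorem 9.* The proof uses this theorem of Chattopadhyay et al. (2018): if $f:\{-1,1\}^n\to\{0,1\}$ is computed by a read-once oblivious branching program of width $w$, then

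$$\sum_{|E|=j}|\hat f(E)|\le O(\log n)^{wj}\qquad\text{for all }j\ge1.$$

Let $S$ have deterministic memory and ratio $R=1/q$. Let $M_t(z)$ be the ratio of the remaining actions, starting from state $z$ at time $t$. Thus $M_n=1$ and $M_0(Z_0)=R$.

Build a machine that reads $x$ and tracks the controller's memory. When $x_t$ takes the memory from $z$ to $z'$, the machine continues with probability

$$2P_t(x_t,z'\mid z)\,M_t(z')/M_{t-1}(z)\le1,$$

and otherwise enters an absorbing rejecting state. The product telescopes, so the acceptance probability is $f(x)=qS(x)/D(x)$.

Fixing the machine's random choices expresses $f$ as an average of branching programs of width $W+1$. So its level-$j$ Fourier mass is at most $B^j$, where $B=(C\ln n)^{W+1}\ge1$.

Average $f$ over independent bits of mean $-\eta$, where $\eta=\sqrt q/(2B)$:

$$0\le q-\eta q\,\mathbb E_S[U]+\sum_{j\ge2}(\eta B)^j\le\tfrac32q-\eta q\,\mathbb E_S[U].$$

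Hence $\mathbb E_S[U]\le3B\sqrt R$, and $\operatorname{Adv}(S)\le3B\sqrt R-kR+k\le9B^2/(4k)+k$. □

### A.3 Nested counters

*Proof of Theorem 10.* Fix a large integer $b$, and let $\theta=2\pi/b$.

*Step 1: one counter.* Given signs $y_{r,c}$, indexed by $1\le r\le b^2$ and $c\in\mathbb Z_b$, define

$$C_0=0,\qquad C_r=C_{r-1}+y_{r,C_{r-1}}\pmod b,\qquad\Gamma(y)=\sin(\theta C_{b^2}).$$

Extend $\Gamma$ multilinearly to $[-1,1]^{b^3}$. For uniform signs, $C_r$ is a simple random walk on $\mathbb Z_b$. So $\mathbb E[\Gamma]=0$, and the coefficient of $y_{r,c}$ is

$$\hat\Gamma(r,c)=\Pr(C_{r-1}=c)\,\cos(\theta c)\,\sin\theta\,\cos^{b^2-r}\theta.$$

We have $\mathbb E\cos(\theta C_{r-1})=\cos^{r-1}\theta$. For $r\le b^2$, Fourier inversion gives $\Pr(C_{r-1}=c)\le\frac1b\sum_{l\in\mathbb Z_b}|\cos(\theta l)|^{r-1}=O(r^{-1/2})$. Hence there are absolute constants $a_0>0$ and $a_1\ge1$ such that

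$$\lambda:=\sum_{r,c}\hat\Gamma(r,c)=b^2\sin\theta\,\cos^{b^2-1}\theta\ge a_0b,\qquad\sum_{r,c}\hat\Gamma(r,c)^2\le\frac{a_1}b.$$

Put $\nu=2a_1/b$, and take $b$ large enough that $\nu\le1$.

*Step 2: nesting.* Let $g_0(x)=\sqrt{\nu/2}\,x$ on one bit. Obtain $g_{j+1}$ by applying $\Gamma$ to copies of $g_j$ on $b^3$ consecutive blocks, ordered lexicographically by $(r,c)$. So $g_j$ reads $b^{3j}$ bits.

Independence of the blocks gives $\mathbb E_D[g_j]=0$ and $\mathbb E_D[g_jU]=\sqrt{\nu/2}\,\lambda^j$. The variances $v_j=\mathbb E_D[g_j^2]$ satisfy

$$v_{j+1}=\sum_E\hat\Gamma(E)^2v_j^{|E|}\le\tfrac\nu2v_j+v_j^2.$$

Since $v_0=\nu/2$, induction gives $v_j\le\nu^{j+1}/2\le\nu^j$.

Replacing each $y_{r,c}$ by $-y_{r,-c}$ negates $\Gamma$. By induction, negating and suitably permuting the bits negates both $g_j$ and $U$. Hence $\mathbb E_D[g_j^2U]=0$.

The value $g_j(x)$ is the mean of a $\pm1$ output of a randomized machine that reads $x$ once, using at most $2+2bj$ states. To see this, consider block $(r,c)$ at the top level. If $C_{r-1}=c$, the machine runs the next level down, and the clock already identifies its counter. Otherwise it waits, storing the counter and whether it has moved in round $r$. Each level therefore adds at most $2b$ states. At the end, the machine outputs a sign with mean $\sin(\theta C_{b^2})$.

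*Step 3: the controller.* Put $v=\nu^j$. Run two independent copies of the machine on the same uniform block, with outputs $Y$ and $Y'$. Reweight by the non-negative quantity

$$\Big(1+\frac{Y-\sqrt v}2\Big)\Big(1-\frac{Y'-\sqrt v}2\Big).$$

By Lemma 11, the result is a controller with at most $(2+2bj)^2$ states. Its density with respect to $D$ is proportional to $F=1-(g_j-\sqrt v)^2/4$.

Since $F\le1$ and $\mathbb E_D[F]\ge1-v/2$, its ratio is at most $e^v$. Its expected reward is

$$\frac{\mathbb E_D[FU]}{\mathbb E_D[F]}\ge\frac{\sqrt v}2\,\mathbb E_D[g_jU].$$

Use this controller independently on $\lfloor1/v\rfloor\ge1/(2v)$ consecutive blocks. The total ratio is at most $e$, and the total length is at most $(b^3/\nu)^j\le b^{4j}$. The total expected reward is at least

$$\frac{\sqrt{\nu/2}}4\left(\frac{a_0\,b^{3/2}}{\sqrt{2a_1}}\right)^j.$$

Take $j=\lfloor\ln n/(4\ln b)\rfloor$, and fill the remaining steps with fair coins. For fixed $b$, this uses $O(\ln^2n)$ states and has reward $\Omega(n^{3/8-O(1/\ln b)})$. By Lemma 4, the advantage is smaller by at most $k(e-1)$. Choosing $b$ large in terms of $\gamma$ completes the proof. □
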